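# Lower bounds on the number of convex solves in self-scheduled data-enabled moving horizon estimation with application to a process with delayed measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-enabled moving horizon estimation (MHE) for a nonlinear system can be made convex by using a linear parameter-varying Koopman surrogate whose scheduling mapping is evaluated at earlier estimates. Each sample then requires one convex program with matrices fixed offline. In this paper, we show that one such solve per sample can be too few, and we determine what further solves achieve. We construct a process with Lipschitz constant $\kappa>1$ and sensor delay $d$ that has an exact, controllable and observable surrogate. No fixed-matrix estimator with one solve per sample is exponentially stable on this process. This holds for every horizon and every exact lifting of the state, provided the scheduling mapping is differentiable at almost every lifted state-input pair. Under the same conditions, the infimal noise gain with $r\ge2$ solves per sample is exactly $\kappa^{d+\lfloor (d-1)/(r-1)\rfloor}$, whereas unrestricted estimators attain $\kappa^d$. We also give data-verifiable conditions under which one or two solves suffice for Lipschitz exact surrogates, and a lower bound on the lifted error of smooth learned surrogates with bounded design constants.

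## 1. Introduction

Moving horizon estimation (MHE) recovers unmeasured states by fitting a trajectory to recent measurements. For linear systems, the fundamental lemma (Willems et al. (2005)) allows Hankel matrices of recorded data to replace the model in this fit (Wolff et al. (2024)).

Li and Yin (2026) extended this approach to nonlinear systems through the linear parameter-varying (LPV) Koopman form of Iacob et al. (2024). They evaluate the scheduling mapping at earlier estimates and treat the result as a known input. The online problem is then convex, its matrices never change, and it is solved once per sample. Their stability theorem assumes only a detectable linear part, together with controllability, excitation, regularity and tuning conditions.

Other results also suggest that little optimization per sample is needed. One Gauss–Newton step can give local convergence (Wynn et al. (2014)), and single descent steps were analyzed by Alessandri and Gaggero (2017). With an auxiliary observer, stability holds for any number of iterations (Schiller and Müller (2023)). Baumgärtner et al. (2021) reduce the cost by fixing the sensitivities. Recent schemes iterate quadratic programs whose matrices are rescheduled online. For these, Kamaldar (2026) bounds the error for every iteration count, and Ji et al. (2026) study the effect of that count numerically. These works provide sufficient conditions or simulations. We are not aware of a lower bound on the number of solves that holds uniformly over liftings.

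We prove such a bound for estimators whose matrices are fixed offline. Our main result, Theorem 3, concerns a process with Lipschitz constant $\kappa>1$ and sensor delay $d\ge1$. Over all exact liftings of the state with almost everywhere differentiable scheduling (Assumption 3), the infimal noise gains are as follows.

| Solves per sample | Infimal noise gain |
|---|---|
| $1$ | no exponentially stable estimator |
| $1$, plus one extra solve every $M$ samples | $\kappa^{d(M+1)-1}$ |
| $r\ge2$ | $\kappa^{d+\lfloor (d-1)/(r-1)\rfloor}$ |
| unrestricted estimator | $\kappa^{d}$ |

The finite values are approached by re-solving the program of Li and Yin (2026). The process satisfies their assumptions, so their scheme need not converge even with a perfect surrogate and perfect offline data (Remark 3).

Theorem 2 identifies the surrogate matrices for which one solve, or two, can serve all Lipschitz systems, with unbounded state sets allowed. Theorem 4 treats smooth learned surrogates that are not exact.

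The lower bounds use the polynomial method (Minsky and Papert (1969), Beals et al. (2001)). We switch between two inputs and regard all sensitivities as polynomials in the switching signs. The system raises the degree by one per sample, and the estimator raises it by at most one per solve. Information from a delayed sensor therefore never reaches the present unless there are extra solves.

The use of past modes in observers for switched linear systems is related (Lee and Khargonekar (2009)). Our upper bounds use ideas from delayed unknown-input observers (Sundaram and Hadjicostis (2007)) and chained predictors (Germani et al. (2002)).

## 2. Preliminaries

### 2.1 Notation

We write $\mathbb N_{[a,b]}$ for the non-negative integers in $[a,b]$, $z_{[a,b]}$ for a stacked sequence, and $\mathcal H_N(\cdot)$ for its Hankel matrix of depth $N$. The symbol $\|\cdot\|$ denotes the infinity norm and its induced matrix norm, while $\|z\|_Q^2=z^\top Qz$.

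Every function $h$ of signs $\sigma=(\sigma_0,\dots,\sigma_{k-1})\in\{-1,1\}^k$ is a unique multilinear polynomial. Its degree is $\deg h$, and the degree of a product is at most the sum of the degrees. Let $\mathbb E$ be the uniform average over $\sigma$, and let $\chi_j=\sigma_0\cdots\sigma_{j-1}$, with $\chi_0=1$. Then $\mathbb E[\chi_kh]$ is the coefficient of $\chi_k$ in $h$. In particular,

$$\deg h<k\quad\Longrightarrow\quad \mathbb E[\chi_kh]=0. \tag{1}$$

### 2.2 System description

Consider

$$x_{k+1}=f(x_k,u_k),\qquad y_k=Cx_k,\qquad \tilde y_k=y_k+\varepsilon_k, \tag{2}$$

where $f:\mathcal X\times\mathcal U\to\mathcal X$ and $\varepsilon_k$ is measurement noise. The sets $\mathcal X$ and $\mathcal U$ are closed and convex with nonempty interior. They are compact in Section 5.

Let $\psi:\mathcal X\to\mathbb R^{n_z}$ be a lifting function and $\lambda:\mathbb R^{n_z}\times\mathcal U\to\mathbb R^{n_p}$ a scheduling mapping. Define $\nu(z,u)=\lambda(z,u)\otimes u$.

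**Assumption 1.** The surrogate is exact: there are matrices $A,B_0,\tilde B,D$ such that, on $\mathcal X\times\mathcal U$,

$$\psi(f(x,u))=A\psi(x)+B_0u+\tilde B\nu(\psi(x),u),\qquad D\psi(x)=x .$$

We set $z_k=\psi(x_k)$, $v_k=\nu(z_k,u_k)$, $B=[B_0,\tilde B]$ and $H=CD$. The superscript $o$ marks an offline trajectory of length $T$, and $N\ge1$ is the estimation horizon.

**Assumption 2.** The pair $(A,B)$ is controllable and the offline data are noise-free. The Hankel matrix of depth $N+n_z+1$ of the augmented input $(u^o,v^o)$ has full row rank.

Under Assumptions 1–2, the fundamental lemma (Willems et al. (2005); van Waarde et al. (2020), Theorem 1) gives the following. For $n\le N$, the matrix formed by stacking $\mathcal H_1(z^o_{[0,T-n]})$, $\mathcal H_n(u^o)$ and $\mathcal H_n(v^o)$ has full row rank.

### 2.3 Self-scheduled data-enabled MHE

Let $k_0=\max\{0,k-N\}$ and $n=k-k_0$. The program of Li and Yin (2026) at instant $k$ is

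$$
\begin{aligned}
\min_{\hat z,\pi^z,\pi^y,\alpha}\ \ &\lambda_z\|\hat z_{k_0}-\bar z_{k_0}\|_P^2+\sum_{j=k_0}^k\big(\|\pi_j^z\|_Q^2+\|\pi_j^y\|_R^2\big)+\bar\lambda_\alpha\,\alpha^\top\alpha\\
\text{s.t.}\ \ &\begin{bmatrix}\mathcal H_n(u^o)\\ \mathcal H_n(v^o)\\ \mathcal H_{n+1}(y^o)\\ \mathcal H_{n+1}(z^o)\end{bmatrix}\alpha=\begin{bmatrix}u_{[k_0,k-1]}\\ \hat v_{[k_0,k-1]}\\ \tilde y_{[k_0,k]}-\pi^y_{[k_0,k]}\\ \hat z_{[k_0,k]}+\pi^z_{[k_0,k]}\end{bmatrix},\qquad D\hat z_j\in\mathcal X .
\end{aligned}\tag{3}
$$

Here $P,Q,R\succ0$ and $\lambda_z>0$. The weight $\bar\lambda_\alpha$ is proportional to the offline noise and residual bounds, so it is zero under Assumptions 1–2.

Write $\hat z_{j|k}$ for the final solution at instant $k$, and let $\hat x_k=D\hat z_{k|k}$. For $k<N$, the prior $\bar z_{k_0}$ is $\psi(\bar x_0)$, where $\bar x_0\in\mathcal X$ is an initial guess. For $k\ge N$, it is $\hat z_{k_0|k_0}$.

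We allow (3) to be solved $r_k\ge1$ times at instant $k$, where the *schedule* $(r_k)$ is fixed and periodic. Each solve uses

$$\hat v_j=\nu(\hat z_j^-,u_j),$$

where $\hat z_j^-$ comes from the immediately preceding solve. The original scheme is the case $r_k\equiv1$.

Every solve other than the first of its instant is called *extra*. Define

$$\rho(j,k)=\sum_{l=j}^k(r_l-1),\qquad m_d=\sup\big(\{0\}\cup\{k-j+1:\ 0\le j\le k,\ \rho(j,k)<d\}\big). \tag{4}$$

Thus $m_d$ is the length of the longest run of instants containing fewer than $d$ extra solves. It is finite unless $r_k\equiv1$. For $r_k\equiv r\ge2$, it equals $\lfloor (d-1)/(r-1)\rfloor$. For one extra solve every $M$ instants, it equals $dM-1$.

### 2.4 Problem formulation

An estimator is any causal map from $(\bar x_0,u,\tilde y)$ to $\hat x$.

**Definition 1.** An estimator is *stable with noise gain* $\gamma$ if there are $c\ge0$ and $\theta\in(0,1)$ such that

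$$\|x_k-\hat x_k\|\le c\,\theta^k\|x_0-\bar x_0\|+\gamma\max_{j\le k}\|\varepsilon_j\| \tag{5}$$

for all $k$, all $x_0,\bar x_0\in\mathcal X$, and all input and noise sequences.

To cover redesigns of (3), we use the following class.

**Definition 2.** Let Assumption 1 hold. A *fixed-matrix estimator* performs $r_k$ successive solves at instant $k$. Each solve returns estimates $\hat z_j$ for prescribed indices $j\le k$, and the last solve gives $\hat x_k=D\hat z_k$. A solve is a function of a data vector consisting of:

- $\psi(\bar x_0)$, $u_{[0,k-1]}$ and $\tilde y_{[0,k]}$;
- all estimates $\hat z_j$ returned by earlier solves;
- the values $\nu(\hat z_j,u_j)$ at those estimates, for $j<k$.

The data vector is *exact* if it comes from a trajectory in the interior of $\mathcal X$, with $\bar x_0=x_0$, no noise, and all earlier estimates correct. We require that each solve return the correct values $\psi(x_j)$ on exact data. We also require that it agree with a single affine map, fixed offline, in a neighborhood of every exact data vector.

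**Proposition 1.** Under Assumptions 1–2, the scheme (3) with any schedule is a fixed-matrix estimator.

**Proof.** Put $\zeta_j=\hat z_j+\pi_j^z$. By the fundamental lemma, the equality constraint is solvable for $\alpha$ exactly when

$$\zeta_{j+1}=A\zeta_j+B_0u_j+\tilde B\hat v_j,\qquad \pi_j^y=\tilde y_j-H\zeta_j . \tag{6}$$

After elimination, the cost is quadratic in $(\zeta_{k_0},\hat z_{[k_0,k]})$, with a constant positive definite Hessian. Without the state constraints, its minimizer is linear in the data. On exact data, this minimizer is the true lifted trajectory, which has zero cost. The corresponding states are interior, so the state constraints remain inactive for nearby data. $\square$

Our objective is to determine, for each schedule, whether a stable fixed-matrix estimator exists and how small its noise gain can be.

**Remark 1.** Definition 2 also admits process-noise variables, growing horizons, time-varying weights chosen offline, and scheduling from smoothed estimates. It counts sequential evaluations of $\nu$, so simulating the nonlinear model over several steps counts as several solves. It excludes matrices that depend on the online data and liftings that depend on past inputs.

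## 3. Polynomial representation of the estimates

**Definition 3.** A *switching reference* is a sequence $x_k^*$ in the interior of $\mathcal X$, with inputs $u_k^+,u_k^-\in\mathcal U$, such that

$$f(x_k^*,u_k^+)=f(x_k^*,u_k^-)=x_{k+1}^* .$$

In addition, $f(\cdot,u_k^\pm)$ must be differentiable at $x_k^*$, and $\nu(\cdot,u_k^\pm)$ must be differentiable at $\psi(x_k^*)$.

Given such a reference, we set $\bar x_0=x_0^*$ and $y_j^*=Cx_j^*$. We apply $u_l=u_l^+$ if $\sigma_l=1$ and $u_l=u_l^-$ otherwise. The estimator knows these inputs.

**Proposition 2.** For every fixed-matrix estimator and every $\sigma$, the estimate $\hat x_k$ equals $x_k^*$ at $\tilde y=y^*$ and is differentiable in $\tilde y$ there. The derivative $S_{k,j}(\sigma)=\partial\hat x_k/\partial\tilde y_j$ satisfies

$$\deg S_{k,j}\le k-j+\rho(j,k). \tag{7}$$

**Proof.** At $\tilde y=y^*$, induction over the solves shows that every data vector is exact. The same induction, with the chain rule, shows that every estimate is differentiable there.

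Each evaluation of $\nu$ contributes a Jacobian $\partial_z\nu(\psi(x_l^*),u_l)$. This matrix depends on $\sigma_l$ alone, so its degree is at most one. The coefficients of the affine maps do not depend on $\sigma$.

Solves before instant $j$ do not depend on $\tilde y_j$. Hence the derivative of the first solve of instant $j$ with respect to $\tilde y_j$ is constant. The derivative of any later solve is a fixed affine combination of earlier derivatives, each possibly multiplied by one Jacobian of $\nu$. Each such solve therefore raises the degree by at most one. There are $k-j+\rho(j,k)$ of them up to the end of instant $k$. $\square$

Define the half-difference of the Jacobians,

$$E_k=\tfrac12\big(\partial_xf(x_k^*,u_k^+)-\partial_xf(x_k^*,u_k^-)\big).$$

The next theorem shows that one solve per sample requires a detectability property of $(E_k,C)$. These matrices do not involve the lifting.

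**Theorem 1.** Consider a fixed-matrix estimator with $r_k\equiv1$ and a switching reference. Suppose that $\xi_{k+1}=E_k\xi_k$ and $C\xi_k=0$ for all $k$. For $x_0=x_0^*+\eta\xi_0$ and noise-free measurements,

$$\liminf_{\eta\downarrow0}\ \frac{\mathbb E\|x_k-\hat x_k\|}{\eta}\ \ge\ \|\xi_k\|\qquad\text{for all }k. \tag{8}$$

In particular, the estimator is not stable unless $\xi_k$ decays exponentially.

**Proof.** Let a prime denote the derivative in $\eta$ at zero, and let $J_l$ be the mean of the two Jacobians at instant $l$. Then

$$x_j'=(J_{j-1}+\sigma_{j-1}E_{j-1})\cdots(J_0+\sigma_0E_0)\,\xi_0 .$$

The only term of degree $j$ is $\chi_j\xi_j$. Since $C\xi_j=0$, we have $y_0'=0$ and $\deg y_j'\le j-1$ for $j\ge1$.

By (7), every nonzero term of $\hat x_k'=\sum_jS_{k,j}y_j'$ has degree at most $k-1$. It follows from (1) that $\mathbb E[\chi_k(x_k'-\hat x_k')]=\xi_k$. Since $|\chi_k|=1$, this gives (8). Comparing (8) with (5) gives the last statement. $\square$

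## 4. Stability analysis with extra solves

### 4.1 Propagation of a delayed estimate

The following estimate is the counterpart of (7) for upper bounds.

**Proposition 3.** Let $d\ge1$, $m=m_d<\infty$, $\ell\ge1$ and $k_0=\max\{0,k-d\}$. Suppose that every solve at instant $k$ returns estimates indexed by $l\in\mathbb N_{[k_0,k]}$, and that:

- the error at index $k_0$ is at most $\omega_k$;
- the error at index $l>k_0$ is at most $\ell$ times the error at index $l-1$ in the preceding solve.

Then every error in the last solve of instant $k$ is at most $\ell^{d+m}\max_{j\in\mathbb N_{[k-m,k]}}\omega_j$.

**Proof.** Apply the second hypothesis repeatedly until the first one applies. Each step moves back by one solve and one index. Call the instant minus the index the *lag*. The lag starts non-negative, and a step is taken only while it is less than $d$.

A step from an extra solve increases the lag by one, so there are at most $d$ such steps. A step from the first solve of an instant preserves the lag and moves to the preceding instant.

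Suppose there are $m'\ge1$ steps of this second kind. Before the last of them, we have stepped from every extra solve of the instants $k-m'+1,\dots,k$, and the lag is still less than $d$. Hence $\rho(k-m'+1,k)<d$, so $m'\le m$. The chain therefore has at most $d+m$ steps and ends at an instant no earlier than $k-m$. $\square$

### 4.2 Conditions on the surrogate matrices

Fix $(A,\tilde B,H)$. Let $\mathcal P$ be the family of systems (2) having an exact surrogate with these matrices, with $\psi$ Lipschitz, and with $\nu$ globally Lipschitz in $z$ uniformly in $u$. The set $\mathcal X$ may be unbounded.

We use two conditions from unknown-input observer theory (Hautus (1983)).

- **(S)** If $t\xi=A\xi+\tilde Bw$ and $H\xi=0$, with $t,\xi,w$ complex and $|t|\ge1$, then $\xi=0$.
- **(R)** $\operatorname{rank}H\tilde B=\operatorname{rank}\tilde B$.

**Theorem 2.**

(i) If (S) fails, some system in $\mathcal P$ has no stable estimator of any kind.

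(ii) If (S) holds, every system in $\mathcal P$ has a stable fixed-matrix estimator for each schedule other than $r_k\equiv1$. If (R) also holds, $r_k\equiv1$ suffices.

(iii) If (R) fails, some system in $\mathcal P$ has no stable fixed-matrix estimator with $r_k\equiv1$ on any exact surrogate whose scheduling mapping is differentiable in $z$.

**Proof.**

**(I) Negative statements.** For a real matrix $F$, consider

$$x_{k+1}=(A+u_k\tilde BF)x_k,\qquad y_k=Hx_k,\qquad \mathcal X=\mathbb R^{n_z},\quad\mathcal U=[-1,1]. \tag{9}$$

This system belongs to $\mathcal P$, with $\psi(x)=x$ and $\lambda(z,u)=Fz$.

Let $(t,\xi,w)$ violate (S). If $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$ are independent, there is a real $F$ with $F\xi=w$. Otherwise, rescale so that $\xi$ is real. If $t$ is real, replace $w$ by its real part. If $t$ is not real, then $\xi$ and $A\xi$ both lie in $\operatorname{im}\tilde B$, so we may take $t=1$ and a real $w$.

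In every case there is a real $F$ with $(A+\tilde BF)\xi=t\xi$ and $H\xi=0$. For $u_k\equiv1$, system (9) then has a real trajectory with zero output that does not tend to zero. A stable estimator with $\bar x_0=0$ must return zero on these data. This proves (i).

If (R) fails, choose $b=\tilde Bw$ with $Hb=0$ and $b^\top b=1$, and put $F=2wb^\top$. Then $x_k^*=0$, $u_k^\pm=\pm1$ is a switching reference with $E_k=2bb^\top$. Theorem 1 applies with $\xi_k=2^kb$, which proves (iii).

**(II) A delayed observer.** This step is the known construction of Sundaram and Hadjicostis (2007), included for completeness.

Let the columns of $\bar B$ be a basis of $\operatorname{im}\tilde B$, and write $\tilde Bv_j=\bar Bw_j$. With the usual observability and Toeplitz matrices,

$$y_{[j,j+L]}=\mathcal Oz_j+\mathcal T_0u_{[j,j+L-1]}+\mathcal Tw_{[j,j+L-1]} .$$

By (S), $H(tI-A)^{-1}\bar B$ has full column rank for large $t$. It thus has a rational left inverse, which becomes proper on multiplication by $t^{-L}$ for some $L\ge1$. Hence $w_0$ is a linear function of the zero-state response $\mathcal Tw_{[0,L-1]}$. There is therefore a matrix $\Gamma_0$ with $\Gamma_0\mathcal T=[\bar B,0,\dots,0]$. Under (R), we can take $L=1$.

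Choose $\Pi$ with $\ker\Pi=\operatorname{im}\mathcal T$. Suppose that $(A-\Gamma_0\mathcal O)\xi=t\xi$, $\Pi\mathcal O\xi=0$ and $|t|\ge1$. Then $\mathcal O\xi=\mathcal Tw_{[0,L-1]}$ for some $w$. The first block row gives $H\xi=0$, and multiplication by $\Gamma_0$ gives $t\xi=A\xi-\bar Bw_0$. By (S), $\xi=0$.

The pair $(A-\Gamma_0\mathcal O,\Pi\mathcal O)$ is thus detectable. Choose $\Gamma=\Gamma_0+\Gamma_1\Pi$ so that $A-\Gamma\mathcal O$ is Schur. Starting from $\check z_0=\psi(\bar x_0)$, define

$$\check z_{j+1}=(A-\Gamma\mathcal O)\check z_j+B_0u_j+\Gamma\big(\tilde y_{[j,j+L]}-\mathcal T_0u_{[j,j+L-1]}\big).$$

Its error satisfies

$$\check z_{j+1}-z_{j+1}=(A-\Gamma\mathcal O)(\check z_j-z_j)+\Gamma\varepsilon_{[j,j+L]}. \tag{10}$$

**(III) Removing the delay.** Put $d=L-1$ and $k_0=\max\{0,k-d\}$. Then $\check z_{k_0}$ is a linear function of the data available at instant $k$. Let each solve return

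$$\hat z_{k_0}=\check z_{k_0},\qquad \hat z_{l+1}=A\hat z_l^-+B_0u_l+\tilde B\nu(\hat z_l^-,u_l),\quad l\in\mathbb N_{[k_0,k-1]} .$$

This is a fixed-matrix estimator. If $d=0$, as under (R), stability follows from (10) for every schedule. If $d\ge1$ and $m_d<\infty$, apply Proposition 3 with $\omega_k=\|\check z_{k_0}-z_{k_0}\|$ and with $\ell\ge1$ a Lipschitz constant of $z\mapsto Az+\tilde B\nu(z,u)$. Together with (10) and the Lipschitz continuity of $\psi$, this gives (5). $\square$

**Remark 2.** Li and Yin (2026) ask for conditions that can be checked without the system matrices. Let $Z_0,U_0,Y_0$ have the offline samples at instants $0,\dots,T-1$ as columns, and let $Z_1,Y_1$ be their forward shifts. Under Assumptions 1–2, the rank property in Section 2.2 with $n=1$ gives

$$\text{(S)}\iff\ker\begin{bmatrix}tZ_0-Z_1\\U_0\\Y_0\end{bmatrix}\subseteq\ker Z_0\ \text{ for all }|t|\ge1,\qquad \text{(R)}\iff\ker\begin{bmatrix}Z_0\\U_0\\Y_1\end{bmatrix}\subseteq\ker Z_1 .$$

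Kernel tests of this type appear in Turan and Ferrari-Trecate (2022).

## 5. Application to a process with delayed measurements

### 5.1 Process description

Fix $\kappa>1$ and $d\ge1$. Let $g:\mathbb R\to[-\frac12,\frac12]$ be smooth, with $0\le g'\le\kappa$ and $g(s)=\kappa s$ for $|s|\le1/(4\kappa)$. Consider

$$s_{k+1}=a_k\,g(s_k)+b_k,\qquad y_k=s_{k-d}. \tag{11}$$

The input is $u_k=(a_k,b_k)\in\mathcal U=[-1,1]\times[-\frac12,\frac12]$. The state is $x_k=(s_{k-d},\dots,s_k)\in\mathcal X=[-1,1]^{d+1}$. Since $x_k=y_{[k,k+d]}$, the process is observable in finite time for every input.

Let $\mathbf e$ be the last unit vector of $\mathbb R^{d+1}$, and let $A$ be the shift $(x_1,\dots,x_{d+1})\mapsto(x_2,\dots,x_{d+1},0)$. An exact smooth surrogate with $n_p=1$ is

$$\psi(x)=x,\quad D=I,\quad \lambda(z,u)=g(\mathbf e^\top z),\quad B_0=[0,\mathbf e],\quad \tilde B=[\mathbf e,0]. \tag{12}$$

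The pair $(A,B)$ is controllable and $(A,H)$ is observable. Condition (S) holds and (R) fails.

**Proposition 4.** For every $N$, some trajectory of (11) satisfies Assumption 2 with the surrogate (12).

**Proof.** The augmented input is $(a_j,b_j,g(s_j)a_j,g(s_j)b_j)$. Consider all its windows of length $L$ that start from $|s_0|\le\frac12$.

Suppose that a nonzero linear functional annihilates all these windows. Let $j$ be the last position with a nonzero coefficient vector $(c_1,\dots,c_4)$. Varying $u_j$ gives

$$c_1+c_3g(s_j)=c_2+c_4g(s_j)=0 .$$

The input $(0,s)$ resets the process to $s$, so $s_j$ can be any point of $[-\frac12,\frac12]$. Since $g$ is not constant there, all four coefficients vanish, a contradiction.

The windows therefore span $\mathbb R^{4L}$. Take $L=N+n_z+1$ and concatenate a basis of windows, separated by resetting inputs. $\square$

### 5.2 Estimation with the original scheme

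We first give a direct example of failure, which needs no regularity of $\psi$ or $\lambda$.

**Proposition 5.** Apply (3) to (11), with $r_k\equiv1$, $N>d$, any weights, and any surrogate satisfying Assumptions 1–2. Let $u_k\equiv(1,0)$, $\bar x_0=0$ and $x_0=\eta\mathbf e$, where $0<\eta\le1$. Let the only nonzero noise sample be $\varepsilon_d=-\eta$. Then $\|x_k-\hat x_k\|\ge\frac14$ for all large $k$.

**Proof.** The zero input drives every state to the origin in $d+1$ steps, so $A^{d+1}\psi(x)=\psi(0)$ on $\mathcal X$. Hence $A^{d+1}(z_{j+1}^o-z_j^o)=0$ for all $j$. The rank property gives $A^{d+1}[A-I,\,B]=0$, and controllability then gives $A^{d+1}=0$.

For $k>d$, the vector $\zeta_k$ in (6) thus depends only on $u$ and $\hat v$. The estimate $\hat z_{k|k}$ is its $Q$-projection onto $\{z:Dz\in\mathcal X\}$. By induction, every $\hat z_{k|k}$ depends on the measurements only through $\tilde y_{[0,d]}$.

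These measurements are zero, as they are for the zero trajectory. By Proposition 1, $\hat x_k=0$ for all $k$. Meanwhile, $s_k$ grows by the factor $\kappa$ until it reaches $1/(4\kappa)$, and it is at least $\frac14$ thereafter. $\square$

**Remark 3.** The surrogate (12) meets Assumptions 1–5 of Li and Yin (2026), and their Assumption 6 is met by scaling up the weights. All modeling residuals and offline errors are zero, so the bound in their Theorem 2 would force the error in Proposition 5 to vanish. Read in this way, that theorem does not hold.

Its proof compares trajectories under a common scheduling sequence. However, the system uses $\lambda(z_j,u_j)$ and the estimator uses $\lambda(\hat z_{j|j},u_j)$. If this mismatch is counted as part of the residual, there is no contradiction. The bound then depends on the estimation error itself and does not imply convergence.

### 5.3 Optimal noise gain

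One might try to repair Proposition 5 with a shorter horizon, process-noise variables, or scheduling from smoothed estimates. The next theorem covers all these changes under the following condition.

**Assumption 3.** For almost every $(x,u)\in\mathcal X\times\mathcal U$, the map $\lambda(\cdot,u)$ is differentiable at $\psi(x)$.

This holds for all networks with smooth activations. It holds for a ReLU network unless some neuron has zero pre-activation on a set of pairs $(x,u)$ of positive measure.

**Theorem 3.** Consider the process (11) and a periodic schedule. Let $\mathcal E$ be the class of all fixed-matrix estimators with this schedule, over all surrogates satisfying Assumptions 1 and 3.

(i) If $r_k\equiv1$, no estimator in $\mathcal E$ is stable. For each such estimator and each $\varrho_0\in(1,\kappa)$, there is a switching reference on which (8) holds with $\xi_0=\mathbf e$ and $\|\xi_k\|\ge\varrho_0^k$.

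(ii) For any other schedule, the infimal noise gain over $\mathcal E$ is $\kappa^{d+m_d}$. It is approached as $\lambda_z\downarrow0$ by (3) with the surrogate (12), data satisfying Assumption 2, $N=d$, $P=Q=I$, $R=1$, and measurements clipped to $[-1,1]$.

(iii) The least noise gain over all estimators is $\kappa^d$.

**Proof.**

**(I) Construction of a switching reference.** Fix an estimator in $\mathcal E$ and $\varrho_0\in(1,\kappa)$. Draw $a$ uniformly from $(\varrho_0/\kappa,1)$. Draw $s_j^*$, $j\ge-d$, independently and uniformly from $(-\frac1{4\kappa},\frac1{4\kappa})$. Define

$$u_j^\pm=\big(\pm a,\ s_{j+1}^*\mp a\kappa s_j^*\big)\in\mathcal U .$$

Both inputs take $s_j^*$ to $s_{j+1}^*$.

Each pair $(x_j^*,u_j^\pm)$ is the image of $(s_{j-d}^*,\dots,s_{j+1}^*,a)$ under a diffeomorphism, so it has a density. By Assumption 3, almost every draw gives a switching reference. Fix one such draw and put $\varrho=a\kappa>\varrho_0$.

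Then $E_j=\varrho\,\mathbf e\mathbf e^\top$ and $C\mathbf e=0$. Theorem 1 with $\xi_k=\varrho^k\mathbf e$ proves (i).

**(II) Lower bound on the noise gain.** Let $m=m_d<\infty$, and suppose that (5) holds. By periodicity, there are arbitrarily large $k\ge d+m$ such that $\rho(j,k)<d$ for all $j\in\mathbb N_{[k-m+1,k]}$. Fix such a $k$.

Take $\bar x_0=x_0^*$ and $x_0=x_0^*+\eta\mathbf e$. For small $\eta>0$,

$$s_j=s_j^*+\eta\varrho^j\chi_j,\qquad j\in\mathbb N_{[0,k]} .$$

Choose $\varepsilon_j=y_j^*-y_j$ for $j\le k-m$, and $\varepsilon_j=0$ afterwards. Then $\max_j|\varepsilon_j|=\eta\varrho^{k-m-d}$, and Proposition 2 gives

$$\hat x_k=x_k^*+\eta\sum_{j=k-m+1}^kS_{k,j}(\sigma)\,\varrho^{j-d}\chi_{j-d}+o(\eta).$$

Each summand has degree at most

$$\big(k-j+\rho(j,k)\big)+(j-d)<k .$$

By (1), $\mathbb E[\chi_k(x_k-\hat x_k)]=\eta\varrho^k\mathbf e+o(\eta)$. Apply (5) for every $\sigma$, divide by $\eta$, and let $\eta\downarrow0$. This gives

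$$\varrho^k\le c\,\theta^k+\gamma\varrho^{k-m-d}.$$

Letting $k\to\infty$ yields $\gamma\ge\varrho^{d+m}$. Letting $\varrho_0\uparrow\kappa$ yields $\gamma\ge\kappa^{d+m}$.

**(III) Upper bound on the noise gain.** Clipping does not increase the noise, and it is the identity near exact data. The scheme in (ii) therefore belongs to $\mathcal E$ by Proposition 1.

**(III.a) Solution of the program.** By (6) and (12), $\zeta_j=(\tau_{j-d},\dots,\tau_j)$ for scalars $\tau_l$. Those with $l\le k_0$ are free. The others satisfy

$$\tau_{l+1}=a_l\,g(\hat s_l^-)+b_l\in[-1,1],\qquad l\in\mathbb N_{[k_0,k-1]}, \tag{13}$$

where $\hat s_l=\mathbf e^\top\hat z_l$.

Drop the state constraints for the moment. Then $\hat z_j=\zeta_j$ for $j>k_0$, and the remaining cost separates into scalar problems, one for each free $\tau_l$:

$$\min_{\hat s,\tau_l}\ \lambda_z(\hat s-\bar s)^2+(\tau_l-\hat s)^2+(\tilde y_{l+d}-\tau_l)^2 .$$

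Here $\hat s$ and $\bar s$ are the corresponding entries of $\hat z_{k_0}$ and $\bar z_{k_0}$.

The last term is absent if $l+d>k$, which occurs only for $k<d$. In that case $\hat s=\tau_l=\bar s$. Otherwise, $\hat s$ and $\tau_l$ are convex combinations of $\tilde y_{l+d}$ and $\bar s$. Their weights on $\bar s$ are $\mu$ and $\mu/2$, respectively, where

$$\mu=\frac{2\lambda_z}{1+2\lambda_z}.$$

All entries lie in $[-1,1]$, so this is also the constrained solution.

**(III.b) Error bound.** Let $\Delta_k=\|x_k-\hat x_k\|$ and $\bar\Delta=\|x_0-\bar x_0\|$. Let $\bar\varepsilon$ bound the noise up to the instant of interest. The entries with index $l\le k_0$ have error at most

$$\omega_k=\begin{cases}\bar\varepsilon+\bar\Delta,&k<d,\\ \bar\varepsilon+\mu\Delta_{k-d},&k\ge d.\end{cases}$$

By (13), Proposition 3 applies to the estimates $\hat s_l$ with $\ell=\kappa$. With $h=d+m$, it gives

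$$\Delta_k\le\kappa^h\max_{j\in\mathbb N_{[k-m,k]}}\omega_j. \tag{14}$$

Choose $\lambda_z$ so that $\beta=\mu\kappa^h<1$, and set

$$\theta=\beta^{1/h},\qquad c=\kappa^h/\beta,\qquad \gamma=\kappa^h/(1-\beta).$$

We show by induction that $\Delta_k\le c\theta^k\bar\Delta+\gamma\bar\varepsilon$. If the maximum in (14) is attained at $j<d$, then $k<h$, so $c\theta^k\ge\kappa^h$ and the claim follows. Otherwise $k-h\le j-d<k$, and

$$\Delta_k\le\kappa^h\bar\varepsilon+\beta\big(c\theta^{k-h}\bar\Delta+\gamma\bar\varepsilon\big)=c\theta^k\bar\Delta+\gamma\bar\varepsilon .$$

Since $\gamma\to\kappa^h$ as $\lambda_z\downarrow0$, this proves (ii).

**(IV) Unrestricted estimators.** For $k\ge d$, simulate (11) for $d$ steps from the clipped value of $\tilde y_k$. For $k<d$, simulate from $\bar x_0$. This estimator has noise gain $\kappa^d$.

Conversely, take $u_j\equiv(1,0)$, $\bar x_0=0$, $x_0=\eta\mathbf e$ and $\varepsilon_j=-y_j$. A stable estimator returns zero on these data. For small $\eta$, (5) gives $\kappa^k\le c\theta^k+\gamma\kappa^{k-d}$. Letting $k\to\infty$ proves (iii). $\square$

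Open-loop simulation from $\bar x_0$ has error at most $\kappa^k\|x_0-\bar x_0\|$. By part (i), the measurements do not improve this worst-case exponential rate when there is one solve per sample. By part (ii), reaching the unrestricted optimum with a constant schedule takes exactly $d+1$ solves per sample.

### 5.4 Sensitivity to learning errors

We now drop Assumptions 1–3. Consider (3) with $r_k\equiv1$, arbitrary learned $\psi,\lambda,D$, and arbitrary offline data.

Suppose that, without the state constraints, the program always has a unique optimal $\hat z$. This holds, for example, if $\bar\lambda_\alpha>0$ and the augmented input Hankel matrix has full row rank. This solution is linear in the data. Let $G_j$ be the matrix multiplying $\hat v_j$ in its expression for $\hat z_{j+1|j+1}$.

**Theorem 4.** Apply this scheme to (11), with $\nu$ differentiable in $z$. Let $K\ge1$ bound $\|D\|$, all $\|G_j\|$, and the Lipschitz constants of $\psi$, $\nu(\cdot,u)$ and $\partial_z\nu(\cdot,u)$ for all $u\in\mathcal U$. Suppose that $\|x-D\psi(x)\|\le\delta$ on $\mathcal X$. Suppose also that, without online noise,

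$$\|\psi(x_j)-\hat z_{j|k}\|\le K\|x_0-\bar x_0\|+\delta \tag{15}$$

for all $x_0,\bar x_0$, all inputs, and all estimates in every window. If $q$ is the least integer with $\kappa^q\ge K^2+2$, then

$$\delta\ge\frac{1}{27\,q\,K^{4q+4}\kappa^{2q}} .$$

**Proof.** Set $\eta=1/(9qK^{2q+3}\kappa^{2q})$. We may assume that $\delta\le\eta$.

Take $\bar x_0=0$, $x_0=\eta\mathbf e$ and $u_j=(\sigma_j,0)$. Then $s_j=\eta\kappa^j\chi_j$ for $j\in\mathbb N_{[0,q]}$. For $k\le q$, (15) gives

$$\|D\hat z_{j|k}\|\le\kappa^q\eta+\delta+K(K\eta+\delta)<1,\qquad \|\hat z_{k|k}-\psi(0)\|\le\varpi:=3K\kappa^q\eta .$$

The state constraints are therefore inactive. They are also inactive when $x_0=0$.

Let $\varphi_j=\mathbb E[\chi_j\hat z_{j|j}]$. Among the data at instant $j+1$, only $u_j$ and $\hat v_j$ depend on $\sigma_j$. Hence, for a constant matrix $G_j'$,

$$\varphi_{j+1}=\mathbb E\big[\chi_{j+1}\big(G_j\nu(\hat z_{j|j},u_j)+G_j'u_j\big)\big].$$

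Since $y_0=0$, the value of $\varphi_1$ is the same as for $x_0=0$. In that case, (15) gives $\|\varphi_1\|\le\delta$.

For $j\ge1$, expand $\nu(\cdot,u_j)$ about $\psi(0)$. Terms depending on $\sigma_j$ alone vanish by (1). The linear term contributes $G_j\,\mathbb E[\sigma_j\partial_z\nu(\psi(0),u_j)]\,\varphi_j$, and the Taylor remainder has norm at most $K\varpi^2$. Thus $\|\varphi_{j+1}\|\le K^2(\|\varphi_j\|+\varpi^2)$, which gives

$$\|\varphi_q\|\le K^{2q}(\delta+q\varpi^2).$$

On the other hand, $\mathbb E[\chi_qx_q]=\kappa^q\eta\,\mathbf e$. By (15),

$$\kappa^q\eta\le K\|\varphi_q\|+K^2\eta+(K+1)\delta .$$

Since $\kappa^q\ge K^2+2$ and $qK^{2q+1}\varpi^2=\eta$, we obtain $2\eta\le3K^{2q+1}\delta+\eta$. This is the stated bound. $\square$

The constant is small and has not been optimized. It is, however, independent of $n_z$, $n_p$, $N$ and $T$. Larger networks and better data cannot drive the lifted error floor to zero while $K$ stays bounded.

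## 6. Conclusion

We studied convex MHE schemes with fixed matrices that are scheduled by their own estimates. For a process with a delayed sensor, one solve per sample gives no exponentially stable estimator on any exact lifting with almost everywhere differentiable scheduling. For every other periodic schedule, we determined the infimal noise gain and approached it by re-solving the data-enabled program. For Lipschitz exact surrogates, two solves suffice under (S), and one suffices when (R) also holds.

The lower bounds concern guarantees that are uniform over inputs, and they do not preclude good performance on a particular process or input. Apart from Proposition 5, the bounds on the number of solves use differentiability of the scheduling mapping. Whether a comparable trade-off holds for all Lipschitz scheduling mappings, or for liftings that include past inputs, is not settled here.
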